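\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\E}[1]{E\!\left\{ #1 \right\}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\est}{\hat{\mu}}
\newcommand{\me}{\est^{\mathrm{ME}}_*}
\newcommand{\cv}{\est^{\mathrm{CV}}_*}
\newcommand{\Max}{\mathcal{M}}
\newcommand{\Opt}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Estimating the Maximum Expected Value: Bias and Variance from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Hasselt determined exactly when the maximum estimator overestimates the largest of several means and when cross validation underestimates it, and he bounded the variance of the maximum estimator. We prove all three results from one elementary two-sided inequality. Its two slacks give the two biases, and squaring it gives the variance bound. This removes the Efron--Stein inequality from the analysis, allows dependent variables, and halves his bound on the mean squared error. We also show that his variance bound for cross validation is false, and we prove a replacement.
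\end{abstract}

\section{Introduction}
Tuning an algorithm and valuing a state in a decision process lead to the same question: how good is the best of several options that can only be measured with noise?

Let $V_1,\ldots,V_M$ be random variables with unknown finite means $\mu_1,\ldots,\mu_M$. From a set of samples $X$ we wish to estimate
\[
\mu_* \equiv \max_i \mu_i \enspace.
\]
The \emph{maximum estimator} (ME) estimates every mean and reports the largest estimate. \emph{Cross validation} (CV) selects a variable on one part of the data and evaluates it on the rest.

Van Hasselt \cite{vH13} analyzed both methods in five theorems, without singling one out. We take as his main result Theorems 1--3 together: the ME has non-negative bias, its variance is at most the sum of the individual variances, and CV has non-positive bias, with exact conditions for each bias to vanish. His proofs use three separate arguments, one of which rests on the Efron--Stein inequality.

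In this paper, we obtain all three from the observation that the error of a maximum lies between two of the individual errors. The other two theorems are also dealt with. His Theorem 4, which he supports by simulation, gets an exact proof. His Theorem 5 is false, so we replace it. Our theorem numbers follow his.

\paragraph{Overview}
After related work and notation, Section \ref{sec_chain} presents the inequality. Section \ref{sec_est} states the results, and Section \ref{sec_ex} gives the counterexamples. Section \ref{sec_disc} compares our proof with earlier ones, and Section \ref{sec_conc} concludes. The proofs are in the appendix and invoke none of the cited results.

\subsection{Related Work}
Inequality \eqref{chain} below is not new. Smith and Winkler \cite{SW06} compare the expectations of its two outer terms to prove the \emph{optimizer's curse}. It is also the usual way to show that the maximum is a Lipschitz function, and bounding a variance through a Lipschitz property is folklore. Our contribution is to read the whole main result, equality cases included, off this one line.

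The sign of the bias of the ME is an instance of Jensen's inequality; see also \cite[Appendix D]{Peer21}. The result for a single fold of CV goes back to \cite{vH10}. For the variance of the ME, later work such as \cite{WO22} refers to the proof in \cite{vH13}, which uses the Efron--Stein inequality \cite{ES81,Steele86}. We also recall a proof for dependent variables from the Cross Validated forum, which we attribute from memory to Y.~Peres. It takes an independent copy of the vector of estimates, applies a union bound to the difference of the two maxima, and integrates the tail.

The closest recent work is by Viakhirev, Borodin and Mkrtchian \cite{VBM26}. Like us, they break ties at random and write the bias of CV as minus an expected gap. They bound both biases by the expected largest error, settle Conjecture 1 of \cite{vH13} using a bound of Aven \cite{Aven85}, and find sharper constants under restrictions on the dependence. Their bounds concern the bias rather than the variance.

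\subsection{Preliminaries}
For $y\in\mathbb{R}^M$, let $\Max(y)\equiv\{i \mid y_i=\max_l y_l\}$. Write $\mu$ for the vector of means and $\est=\est(X)$ for a vector of estimators of these means. An index is \emph{optimal} if it lies in $\Opt\equiv\Max(\mu)$, and \emph{maximal} if it lies in $\Max(\est)$.

For an estimator $\est_*$ of $\mu_*$, we write $\Bias(\est_*)\equiv\E{\est_*}-\mu_*$ and $\MSE(\est_*)\equiv\E{(\est_*-\mu_*)^2}$. Likewise, $\MSE(\est_i)\equiv\E{(\est_i-\mu_i)^2}$. All estimators are integrable, and a bound that involves an infinite variance is trivially true. Estimators for different variables may be dependent.

\section{The Error of a Maximum}\label{sec_chain}
Let $Y\in\mathbb{R}^M$ be computed from the data, let $m\in\mathbb{R}^M$ be a constant vector, and put $Z\equiv Y-m$. Fix any $j\in\Max(m)$. Draw $I$ uniformly from $\Max(Y)$, using randomness that is independent of the data. Then
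\begin{equation}\label{chain}
Z_j \;\le\; \max_i Y_i-\max_i m_i \;\le\; Z_I \enspace.
\end{equation}
Indeed, the three terms are $Y_j-m_j$, $Y_I-m_j$ and $Y_I-m_I$, so the slacks in the left and right inequalities are
\[
G\equiv Y_I-Y_j\ge 0 \qquad\text{and}\qquad H\equiv m_j-m_I\ge 0 \enspace.
\]

When $m=\mu$, the slack $G$ measures how much better the selected variable \emph{looks} than an optimal one, and $H$ measures how much worse it \emph{is}. The first accounts for the bias of the ME, and the second for the bias of CV.

\section{The Two Estimators}\label{sec_est}

\subsection{The Maximum Estimator}
The ME is $\me\equiv\max_i\est_i$. The left slack in \eqref{chain} determines its bias.

\begin{theorem}\label{thm_me_bias}
Let $M\ge1$ and $\E{\est}=\mu$. Then $\E{\me}\ge\mu_*$. Equality holds if and only if $\Opt\subseteq\Max(\est)$ almost surely.
\end{theorem}

Squaring the middle term of \eqref{chain} controls its spread.

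\begin{theorem}\label{thm_me_var}
For any estimators $\est_i$, possibly biased and dependent,
\[
\Var(\me)\le\sum_{i=1}^M\Var(\est_i)
\qquad\text{and}\qquad
\MSE(\me)\le\sum_{i=1}^M\MSE(\est_i)\enspace.
\]
\end{theorem}

In particular, the ME is consistent in mean square if every $\est_i$ is. For unbiased estimators we get $\MSE(\me)\le\sum_i\Var(\est_i)$, which is half the bound in \cite{vH13}. The constant is optimal: equality holds if one of the unbiased estimators is always maximal and the others are constant.

\subsection{The Cross-Validation Estimator}
Let $X$ consist of $K\ge2$ independent folds $X^1,\ldots,X^K$. For each $k$, an \emph{argument vector} $\hat a^k$ selects indices and a \emph{value vector} $\hat v^k$ evaluates them. \emph{Low-bias} CV (LBCV) takes $\hat a^k=\est(X\setminus X^k)$ and $\hat v^k=\est(X^k)$, and \emph{low-variance} CV (LVCV) exchanges the two. In both cases $\hat a^k$ and $\hat v^k$ are independent, and
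\[
\est^k_*\equiv\frac{1}{|\Max(\hat a^k)|}\sum_{i\in\Max(\hat a^k)}\hat v^k_i \enspace,
\qquad
\cv\equiv\frac1K\sum_{k=1}^K\est^k_* \enspace.
\]
The right slack in \eqref{chain} determines the bias.

\begin{theorem}\label{thm_cv_bias}
Let $\E{\hat v^k}=\mu$ for all $k$. Then $\E{\cv}\le\mu_*$. The inequality is strict if and only if $P(i\in\Max(\hat a^k))>0$ for some $k$ and some $i\notin\Opt$.
\end{theorem}

The statement in \cite{vH13} assumes that $\est(X^k)$ is unbiased. For LBCV that is exactly our hypothesis. For LVCV it must be understood to cover $\est(X\setminus X^k)$, as it does in the proof given there; otherwise, for $K>2$, one could add any constant to the value vectors. The argument vectors may be biased.

Adding the two slacks bounds the size of both biases. The next two bounds are known \cite{Aven85,VBM26}, and we include them to complete the analysis.

\begin{proposition}\label{prop_size}
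Let $B(Y)\equiv\big(\frac{M-1}{M}\sum_i\Var(Y_i)\big)^{1/2}$. If $\est$ is unbiased, then $\Bias(\me)\le B(\est)$. If all $\hat a^k$ and $\hat v^k$ are unbiased, then $\Bias(\cv)\ge-\frac1K\sum_k B(\hat a^k)$.
\end{proposition}

The ME is unbiased when optimal indices are always maximal, and CV is unbiased when selected indices are always optimal. The first condition can hold without the second, which gives Theorem 4 of \cite{vH13} without simulation.

\begin{theorem}\label{thm_compare}
Let $V_1$ be uniform on $\{0,1\}$ and let $V_2=1$. Use sample averages, with $n\ge2$ independent samples per variable and with both variables represented in every fold. Then $|\Bias(\cv)|>|\Bias(\me)|$ for every $2\le K\le n$ and for both variants of CV.
\end{theorem}

Theorem 5 of \cite{vH13} asserts that LBCV satisfies
\begin{equation}\label{false}
\Var(\cv)\le\frac1{K^2}\sum_{k=1}^K\sum_{i=1}^M\Var\big(\est_i(X^k)\big)\enspace.
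\end{equation}
Section \ref{sec_ex} refutes this. The following bound on the MSE, and hence on the variance, holds instead.

\begin{theorem}\label{thm_cv_mse}
If all $\hat a^k$ and $\hat v^k$ are unbiased, then
\[
\MSE(\cv)\le\frac1K\sum_{k=1}^K\Big(\max_i\Var(\hat v^k_i)+2\sum_{i=1}^M\Var(\hat a^k_i)\Big)\enspace.
\]
\end{theorem}

Suppose that we use sample averages, and that $n_i$ independent samples of $V_i$ with variance $\sigma_i^2<\infty$ are divided equally over the folds. Then $\Var(\hat a^k_i)$ and $\Var(\hat v^k_i)$ are at most $K\sigma_i^2/n_i$, so $\MSE(\cv)\le 3K\sum_i\sigma_i^2/n_i$. Both variants are therefore consistent when $K/\min_i n_i\to0$.

\section{Concrete Counterexamples}\label{sec_ex}
Both examples use two variables, independent samples and sample averages.

\subsection{Two Folds}
Let $V_1$ be uniform on $\{0,1\}$ and let $V_2=\frac14$. Each of two folds holds one sample of each variable. If both samples of $V_1$ are $0$, both folds select $V_2$ and $\cv=\frac14$. If both are $1$, then $\cv=1$. If they differ, one fold reports $0$ and the other $\frac14$, so $\cv=\frac18$. The mean is $\frac38$, and
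\[
\Var(\cv)=\frac14\cdot\frac{1+25+4+4}{64}=\frac{17}{128}\enspace,
\]
whereas the right side of \eqref{false} is $\frac18=\frac{16}{128}$. There are no ties, so the violation persists if every sample is perturbed by sufficiently small independent uniform noise. It thus also occurs for variables with densities.

The proof in \cite{vH13} fails at its first step, which replaces the random selection weights by ones. That replacement can decrease the variance.

\subsection{Leave-One-Out}
No constant factor repairs \eqref{false}. Let $V_1$ be uniform on $\{-1,1\}$, let $V_2=0$, and apply LBCV with an even number $n$ of folds, each holding one sample of each variable. Both indices are optimal, so $\E{\cv}=0$ by Theorem \ref{thm_cv_bias}.

Suppose the samples of $V_1$ sum to zero. A fold that holds out $+1$ then selects $V_2$ and reports $0$, and a fold that holds out $-1$ selects $V_1$ and reports $-1$. Hence $\cv=-\frac12$ on this event, and
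\[
\Var(\cv)\ge\frac14\binom{n}{n/2}2^{-n}\sim\frac1{\sqrt{8\pi n}}\enspace.
\]
The right side of \eqref{false} is only $1/n$. The mechanism is the known instability of the majority rule under CV \cite{Kohavi95}, which Nachum, Urbanke and Weinberger \cite{NUW25} analyze in detail.

\section{Discussion}\label{sec_disc}
Besides \eqref{chain} and the basic rules of expectation, the proofs of Theorems \ref{thm_me_bias}--\ref{thm_cv_bias} use two facts. A non-negative variable has mean zero only if it vanishes almost surely, and $\Var(W)\le\E{(W-c)^2}$ for every constant $c$.

The main simplification is in Theorem \ref{thm_me_var}. Both earlier proofs described above compare the maximum with a resampled maximum, and then need either the Efron--Stein inequality or an integrated union bound. We compare it with the constant $\max_i\E{\est_i}$. The required inequality then holds for every outcome, so nothing is resampled. For unbiased estimators it also covers the squared bias at no extra cost, where \cite{vH13} needs Aven's bound as a second outside result.

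For the two bias theorems the gain is modest, because their earlier proofs were already short. Theorem \ref{thm_me_bias} no longer needs conditioning on whether an index is maximal. Our proof of Theorem \ref{thm_cv_bias} is in substance the known computation \cite{vH10,vH13,VBM26}, and we do not claim to shorten that part on its own. It now appears as the mirror image of Theorem \ref{thm_me_bias}.

\section{Conclusion}\label{sec_conc}
The error of a maximum lies between the error at an optimal index and the error at a maximal index. This one fact gives the signs of the biases of the ME and CV, both equality conditions, and the variance bound for the ME. The analogous variance bound for CV is false, but the same fact gives a weaker bound that suffices for consistency.

\subsection*{Appendix}
We use the notation of Section \ref{sec_chain}. The first three proofs establish the main result.

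\begin{proof}[Proof of Theorem \ref{thm_me_bias}]
Take $Y=\est$, $m=\mu$ and any $j\in\Opt$. Since $\E{\est_j}=\mu_*$, we have $\Bias(\me)=\E{G}\ge0$. Equality holds if and only if $G=0$ almost surely, that is, if and only if $j$ is almost surely maximal. This equivalence holds for each $j\in\Opt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_me_var}]
Take $Y=\est$. The middle term of \eqref{chain} lies between two coordinates of $Z$, so its square is at most $\sum_i Z_i^2$. Hence, for every $m$,
\[
\Var(\me)\le\E{(\me-\max\nolimits_i m_i)^2}\le\sum_{i=1}^M\E{(\est_i-m_i)^2}\enspace.
\]
Choose $m=\E{\est}$ for the first claim and $m=\mu$ for the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cv_bias}]
Take $Y=\hat a^k$ and $m=\mu$. Then $\est^k_*=\E{\hat v^k_I\mid X}$, and $I$ is independent of $\hat v^k$, so
\[
\E{\est^k_*}=\E{\hat v^k_I}=\E{\mu_I}=\mu_*-\E{H}\le\mu_*\enspace.
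\]
The inequality is strict if and only if $P(I\notin\Opt)>0$. As $I$ is uniform on $\Max(\hat a^k)$, this means that $P(i\in\Max(\hat a^k))>0$ for some $i\notin\Opt$. Now average over $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_size}]
Take $m=\mu$ and let $Y$ be unbiased, so that $\E{Z}=0$. Let $u$ be the $I$-th unit vector minus $(\frac1M,\ldots,\frac1M)$, so that $\|u\|_2^2=\frac{M-1}{M}$. Applying Cauchy--Schwarz, much as in \cite{VBM26}, gives
\[
\E{G}+\E{H}=\E{Z_I}=\E{u\cdot Z}\le\sqrt{\E{\|u\|_2^2}\E{\|Z\|_2^2}}=B(Y)\enspace.
\]
Both terms on the left are non-negative, so each is at most $B(Y)$. For $Y=\est$ the first is $\Bias(\me)$. For $Y=\hat a^k$ the second is $-\Bias(\est^k_*)$, and we average over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_compare}]
The ME always equals $1=\mu_*$, so its bias is zero. With probability $2^{-n}$ all samples of $V_1$ equal $1$, and then the non-optimal index $1$ lies in every $\Max(\hat a^k)$. Theorem \ref{thm_cv_bias} gives $\Bias(\cv)<0$.
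\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cv_mse}]
Take $Y=\hat a^k$ and $m=\mu$. Since $\est^k_*=\E{\hat v^k_I\mid X}$, convexity of the square and the independence of $I$ and $\hat v^k$ give
\begin{align*}
\MSE(\est^k_*)\le\E{(\hat v^k_I-\mu_*)^2}
&=\sum_{i=1}^M P(I=i)\big(\Var(\hat v^k_i)+(\mu_*-\mu_i)^2\big)\\
&\le\max_i\Var(\hat v^k_i)+\E{H^2}\enspace.
\end{align*}
If $I=j$, then $H=0$. Otherwise $0\le H\le G+H=Z_I-Z_j$ gives $H^2\le2(Z_I^2+Z_j^2)\le2\sum_iZ_i^2$. Thus $\E{H^2}\le2\sum_i\Var(\hat a^k_i)$. Finally, $\MSE(\cv)\le\frac1K\sum_k\MSE(\est^k_*)$, again by convexity.
\end{proof}

\end{document}
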